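# Inference on composite rotational deformations from a single noisy direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direction attached to a three-dimensional object is rotated successively about $p$ unknown axes, through independent random angles, and is observed with isotropic noise of unknown law. We show that for every $p$, and for generic axes and laws, the distribution of this one direction determines the shortest such composition: its length, its ordered axes, the angle laws and the noise law. No parametric form is assumed, and spherical harmonic moments up to degree $20p(p+1)$ determine the axes. For centered normal angles we prove uniqueness among compositions of all lengths, with no genericity condition. This requires only that no rotation is redundant and that the Legendre coefficients of the noise do not vanish. In both settings, if the noise has a density, a moment estimator selects $p$ consistently and is asymptotically normal at rate $\sqrt n$.

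## 1. Introduction

When an object is bent or twisted about one axis, the direction vectors attached to it travel along concentric circles on the sphere $S^2$. Schulz et al. (2015) estimate the axis by fitting these circles. Jung (2016) shows that the least-squares fit is consistent for its population version and asymptotically normal. The underlying model for one direction is $X=R(c,\theta)y\oplus\epsilon$, where $R(c,\theta)$ is the rotation about $c\in S^2$ through the angle $\theta$, the vector $y$ is the undeformed direction, and $\oplus\,\epsilon$ denotes noise.

Real deformations often involve several axes. A hippocampus, for example, both bends and twists, and Schulz et al. (2015) also discuss compositions of two deformations. We study the general composition

$$X=R(c_p,\theta_p)\cdots R(c_1,\theta_1)\,y\oplus\epsilon, \tag{1}$$

with independent unobserved angles $\theta_1,\dots,\theta_p$ and isotropic noise. Everything on the right is unknown, including $p$. For $p\ge2$ the noise-free directions typically fill a region, so there is no circle to fit. The first question is whether the data determine the axes at all.

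Linearization suggests that they do not. For small angles, the noise-free direction is close to $y+\sum_k\theta_k\,c_k\times y$, which is an independent component model with $p$ sources in a plane. That model forgets the order of the rotations and sees $c_k$ only through $c_k\times y$. For normal angles it retains only a $2\times2$ covariance matrix. The exact model behaves very differently, as the following summary of Theorems 2, 3 and 5 shows.

**Proposition 1.** *Normalize model (1) as in Section 2, and identify $(c_k,\theta_k)$ with $(-c_k,-\theta_k)$.*

*i) For generic axes, base direction, angle laws and noise law, the law of $X$ determines all of them, together with $p$ and the order of the rotations, among all models with at most $p$ rotations.*

*ii) Consider models with nondegenerate normal angles in which no two neighbors in the list $y,c_1,\dots,c_p$ are parallel. If the Legendre coefficients of the noise are nonzero, the same conclusion holds among such models of all lengths, with no exceptional parameters.*

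*iii) In either case, if the noise has a density, an estimator based on a sufficiently large fixed number of sample moments recovers $p$ consistently and is asymptotically normal for $(y,c_1,\dots,c_p)$ at rate $\sqrt n$.*

This gives large-sample confidence regions for the axes that generated the data, and a goodness-of-fit test.

Earlier work on directions mostly concerns one axis; see also Mardia and Gadsden (1977) and the parametric families of Kim et al. (2019). Rivest et al. (2008) and Haddou et al. (2010) estimate the two axes of the ankle, but they observe complete rotation matrices and use parametric errors. Their noise-free data lie on a surface in $SO(3)$ that can be fitted. The preprint *RSS: Rotation Source Separation* (2026) separates a measured rotation into rotations about mutually orthogonal axes. To our knowledge, no identifiability theorem for (1) is available for any $p\ge2$.

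Proposition 1 is a noncommutative counterpart of the uniqueness theorems for linear structures (Kagan et al., 1973; Comon, 1994), in which normal sources are the obstruction. It is also a result on deconvolution with unknown noise. Gassiat et al. (2022) and Capitao-Miniconi and Gassiat (2023) treat that problem for additive Euclidean noise with independent components.

Counting dimensions to prove generic identifiability is a standard strategy (Balan et al., 2006; Bandeira et al., 2023). What makes it work here is that each harmonic moment sweeps out part of a *linear* space as its highest-order parameters vary, and this space reveals the last rotation. Normal angles need a separate argument, based on harmonics of high degree.

## 2. Fitting composite rotations

Let $Y=R(c_p,\theta_p)\cdots R(c_1,\theta_1)y$, and put $c_0=y$. We allow $p=0$. Isotropic noise means that, given the angles, the law of $X$ is rotationally symmetric about $Y$ and $\langle X,Y\rangle$ has a fixed law $Q$ on $[-1,1]$. With $P_\ell$ the Legendre polynomial, set

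$$\phi_k(m)=\mathbb E e^{im\theta_k},\qquad \lambda_\ell=\int P_\ell\,dQ .$$

These coefficients determine $Q$ and the law of $\theta_k$ modulo $2\pi$.

Two trivial ambiguities must be removed. First, $SR(c,\theta)=R(Sc,\theta)S$ for every rotation $S$, so a constant offset of an angle can be absorbed into $y$ and the earlier axes. Second, $y$ can be replaced by $-y$ if $Q$ is reflected. We may therefore assume, and always do, that

$$\phi_k(1)\ge0\quad(k=1,\dots,p),\qquad\lambda_1\ge0 .$$

Thus $y$ and the axes refer to the mean pose of the object.

Let $\mathcal H_\ell$ be the space of complex spherical harmonics of degree $\ell$, and put $z_\ell(x)=P_\ell(\langle x,\cdot\rangle)\in\mathcal H_\ell$. The rotation $R(c,\theta)$ acts on $\mathcal H_\ell$ as $e^{i\theta J_c}$, where $J_c$ is linear in $c$ and has the simple eigenvalues $-\ell,\dots,\ell$. Define

$$\Phi_k=\phi_k(J_{c_k}),\qquad v^{(k)}_\ell=\Phi_k\cdots\Phi_1z_\ell(y).$$

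Isotropy gives $\mathbb E\{z_\ell(X)\mid Y\}=\lambda_\ell z_\ell(Y)$. Independence of the angles then gives

$$\mathbb E z_\ell(X)=\lambda_\ell v^{(p)}_\ell. \tag{2}$$

Fix $L$. Let $\omega$ collect $y$, the axes, and the coefficients of order at most $L$, and write

$$M_L(\omega)=(\lambda_\ell v_\ell^{(p)})_{\ell=1}^L\in\mathbb R^{L(L+2)} .$$

This is a polynomial map, because the eigenprojections of $J_c$ are polynomials in $J_c$.

For an i.i.d. sample $X_1,\dots,X_n$, let $\hat M$ and $\hat\Sigma$ be the sample mean and covariance of the vectors $(z_\ell(X_i))_{\ell=1}^L$. Given a compact parameter set $\Omega_q$ for each length $q=0,\dots,\bar p$, put

$$T_q=n\min_{\omega\in\Omega_q}\{\hat M-M_L(\omega)\}^\top\hat\Sigma^{-1}\{\hat M-M_L(\omega)\}. \tag{3}$$

Let $\hat p$ be the smallest $q$ with $T_q\le\log n$, or $\bar p$ if there is none. Let $\hat\omega$ be a measurable minimizer for $q=\hat p$. This is a generalized method of moments estimator (Hansen, 1982). The difficulty is to prove that $M_L$ and its derivative are injective.

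*Remark 1.* Some restrictions are unavoidable. If $\theta_p$ is uniform, then $X$ is rotationally symmetric about $c_p$ and follows (1) with no rotation at all. If the angles may be dependent, polar coordinates show that two rotations produce every law on $S^2$.

## 3. Main Results

### 3.1 The set of parameters

For unrestricted angle laws, let $\Omega_{p,L}$ consist of all $\omega$ with

- $y,c_1,\dots,c_p\in S^2$;
- $\phi_k(1)\in[0,1]$, and $\phi_k(m)\in\mathbb C$ with $|\phi_k(m)|\le1$ for $2\le m\le L$;
- $\lambda_1\in[0,1]$, and $\lambda_\ell\in[-1,1]$ for $2\le\ell\le L$.

We set $\phi_k(0)=1$ and $\phi_k(-m)=\overline{\phi_k(m)}$. The coefficients are not required to come from probability laws. The dimension of $\Omega_{p,L}$ is

$$D_{p,L}=(2p+1)L+p+2 .$$

Write $\omega\sim\tilde\omega$ if the two points differ only by *sign changes* $(c_k,\phi_k)\mapsto(-c_k,\overline{\phi_k})$. Such changes leave every $\Phi_k$ unchanged.

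A *normal model* has $\theta_k\sim N(0,s_k)$, so that $\phi_k(m)=e^{-s_km^2/2}$. It is *reduced* if $s_k>0$ and $c_k\ne\pm c_{k-1}$ for $k=1,\dots,p$. Any normal model can be reduced by merging or deleting redundant rotations. For $0<\varepsilon<1$, let $\Omega^\varepsilon_{p,L}$ be the set of all $(y,c_1,s_1,\dots,c_p,s_p,\lambda_1,\dots,\lambda_L)$ with the $\lambda_\ell$ as above and

$$\varepsilon\le s_k\le1/\varepsilon,\qquad|\langle c_k,c_{k-1}\rangle|\le1-\varepsilon\qquad(k=1,\dots,p). \tag{4}$$

Its dimension is $3p+2+L$.

### 3.2 Identifiability

**Theorem 2.** *Let $p\ge1$ and $L\ge20p(p+1)$. There is a polynomial $\Delta_{p,L}$, not identically zero on $\Omega_{p,L}$, such that every $\omega\in\Omega_{p,L}$ with $\Delta_{p,L}(\omega)\ne0$ has the following properties.*

*i) If $q\le p$, $\tilde\omega\in\Omega_{q,L}$ and $M_L(\tilde\omega)=M_L(\omega)$, then $q=p$ and $\tilde\omega\sim\omega$.*

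*ii) The point $\omega$ is interior, and the derivative of $M_L$ at $\omega$ is injective.*

Call a model *generic* if $\Delta_{p,L}\ne0$ at its parameters for every $L\ge20p(p+1)$. Applying part i) for all these $L$ gives Proposition 1 i). The competing model need not be generic.

*Remark 2.* Genericity is compatible with any limited range of motion. Confine each $\theta_k$ to a short arc centered at zero, and $Q$ to a short interval ending at $1$. Trigonometric and Legendre polynomials remain linearly independent on intervals. Perturbing uniform densities therefore fills an open subset of $\Omega_{p,L}$, so $\Delta_{p,L}\ne0$ for some such model. Join any other such model to this one by mixing the laws and moving the directions along great circles. Along this path $\Delta_{p,L}$ is analytic and not identically zero. By Baire's theorem, the generic models form a dense $G_\delta$ subset of this class in the weak topology.

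Normal angles and exactly orthogonal axes are natural in applications, but they may lie in the exceptional set of Theorem 2. The next theorem covers normal angles with any reduced configuration of axes.

**Theorem 3.** *Consider a reduced normal model of length $p\ge0$ with $\lambda_1>0$.*

*i) Suppose $\lambda_\ell\ne0$ for infinitely many $\ell$. Then any reduced normal model, of any length, that gives the same law of $X$ has the same $p$, $y$, $Q$ and $s_1,\dots,s_p$, and the same $c_1,\dots,c_p$ up to signs.*

*ii) Suppose $\lambda_\ell\ne0$ for all $\ell$. Fix $\bar p\ge p$ and an $\varepsilon$ for which (4) holds strictly. There is an $L_0$ such that, for $L\ge L_0$, the derivative of $M_L$ at the true point $\omega\in\Omega^\varepsilon_{p,L}$ is injective. Moreover, if $q\le\bar p$, $\tilde\omega\in\Omega^\varepsilon_{q,L}$ and $M_L(\tilde\omega)=M_L(\omega)$, then $q=p$ and $\tilde\omega\sim\omega$.*

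The conditions on $\lambda_\ell$ hold for von Mises–Fisher noise of any positive concentration, and also when there is no noise. Applying two random rotations to a vector $y$ that is parallel to neither first axis gives a unique factorization theorem.

**Corollary 4.** *A probability law on $SO(3)$ has at most one representation, up to the signs of the axes, as a product of independent rotations with nondegenerate centered normal angles and nonparallel consecutive axes.*

### 3.3 Consistency and asymptotic normality

**Theorem 5.** *Let $X$ follow (1) with $1\le p\le\bar p$ and parameter $\omega$, and let $Q$ have a density. Assume one of the following.*

*(A) $\Omega_q=\Omega_{q,L}$, $L\ge20\bar p(\bar p+1)$ and $\Delta_{p,L}(\omega)\ne0$.*

*(B) $\Omega_q=\Omega^\varepsilon_{q,L}$, the assumptions of Theorem 3 ii) hold, and $L\ge L_0$.*

*Then, as $n\to\infty$:*

*i) Almost surely, $\hat p=p$ eventually and $\hat\omega\to\omega$ after suitable sign changes.*

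*ii) Let $\varphi$ be a chart at $\omega$, let $\Gamma$ be the Jacobian of $M_L$ at $\omega$ in this chart, and let $\Sigma=\mathrm{Cov}\{(z_\ell(X))_{\ell=1}^L\}$. Then*

$$\sqrt n\{\varphi(\hat\omega)-\varphi(\omega)\}\longrightarrow N\big(0,(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\big)\quad\text{in distribution},$$

*and the plug-in estimator of this covariance matrix is consistent.*

*iii) $T_p$ converges in distribution to a chi-square law with $L(L+2)-\dim\Omega_p$ degrees of freedom.*

*Remark 3.* In the concentric setting of Jung (2016), each object carries $K$ directions. Suppose that each of them satisfies Theorem 5 with the same axes, though possibly with different angle and noise laws. The $K$ estimators are asymptotically linear by (11) below. For fixed $K$ they are therefore jointly asymptotically normal, whatever the dependence among the directions, and they can be pooled by generalized least squares.

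*Remark 4.* The bound on $L$ in Theorem 2 is not optimized; counting parameters shows only that $L\ge2p$ is necessary. That theorem does not rule out longer representations. The degree $L_0$ in Theorem 3 is not explicit and may depend on the true model. We make no claim about the cost of the nonconvex minimization (3) or about accuracy in small samples.

## 4. Technical details

### 4.1 Harmonics as binary forms

Through the double cover $SU(2)\to SO(3)$, we identify $\mathcal H_\ell$ with the homogeneous polynomials of degree $2\ell$ in two variables. Each $c\in S^2$ has an orthonormal pair of linear forms $\xi_c,\eta_c$ on which $R(c,\theta)$ acts by $e^{i\theta/2}$ and $e^{-i\theta/2}$. We use three standard facts.

**(F1)** The forms $e^c_m=\xi_c^{\ell+m}\eta_c^{\ell-m}$, $|m|\le\ell$, are a basis with $J_ce^c_m=me^c_m$. The identification can be normalized so that $z_\ell(c)=e^c_0$. We call coefficients in this basis *$c$-coordinates*.

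**(F2)** If $b\ne\pm c$, then $\xi_b$ and $\eta_b$ are proportional to $\xi_c+\tau\eta_c$ and $\xi_c-\bar\tau^{-1}\eta_c$ for some $\tau\ne0$. Here $|\tau|=1$ exactly when $b\perp c$.

**(F3)** Define $E_ce^c_m=(\ell-m)e^c_{m+1}$ and $F_ce^c_m=(\ell+m)e^c_{m-1}$. Then $J_b=\langle b,c\rangle J_c+\alpha E_c+\bar\alpha F_c$, where $\alpha\ne0$ if $b\ne\pm c$.

The first lemma uses a classical degeneration of subspaces of binary forms.

**Lemma 6.** *Let $V\subset\mathcal H_\ell$ have dimension $d\ge1$. For almost every $c$, each nonzero vector of $V$ has at most $d-1$ vanishing $c$-coordinates.*

*Proof.* Fix one axis, with associated $\xi,\eta,E,F$, and a coordinate subspace $W$ of codimension $d$. It suffices to show that $gV\cap W=0$ for almost every $g\in SU(2)$. This condition is the nonvanishing of a polynomial in $g$. Since $SU(2)$ is Zariski dense in $SL_2(\mathbb C)$, it is enough to find one such $g$ in $SL_2(\mathbb C)$.

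The Plücker coordinates of $e^{tE}V$ are polynomials in $t$, so this subspace has a limit as $t\to\infty$. The limit is $E$-invariant. As $E$ is a single Jordan block, the limit is $\ker E^d$, the set of multiples of $\xi^{2\ell-d+1}$. Likewise, $e^{tF}W$ tends to the set of multiples of $\eta^d$. The two limits meet only in zero, so $g=e^{-tF}e^{tE}$ works for large $t$. ∎

### 4.2 Proof of Theorem 2

All sets and maps in this subsection are semialgebraic. We use the following properties of real dimension (Bochnak et al., 1998, Sections 2.8 and 9.3).

- Taking images does not increase dimension.
- A map whose fibers have dimension at most $d$ lowers dimension by at most $d$.
- A set has the same dimension as its Zariski closure.
- A subset of $\Omega_{p,L}$ is null if and only if its dimension is less than $D_{p,L}$.

In each degree $\ell$, define the complex subspaces

$$A_k=\operatorname{span}(e^{c_k}_\ell,e^{c_k}_{-\ell}),\qquad V_0=\mathbb Cz_\ell(y),\qquad V_k=A_k+\Phi_kV_{k-1}.$$

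Then $v^{(k)}_\ell\in V_k$ and $\dim_{\mathbb C}V_k\le2k+1$. Changing $\phi_k(\ell)$ changes $\Phi_k$ by an operator with range in $A_k$. Hence *the spaces $V_k$ do not depend on the coefficients of order $\ell$*.

Call $\omega\in\Omega_{p,L}$ *regular* if the following hold for all $1\le k\le p$ and $1\le\ell\le L$.

**(R1)** $\lambda_\ell\phi_k(\ell)\ne0$, the axis $c_k$ is neither parallel nor orthogonal to $c_{k-1}$, and all $c_k$-coordinates of $v_\ell^{(k-1)}$ are nonzero.

**(R2)** Each nonzero vector of $V_{k-1}$ has at most $2k-2$ vanishing $c_k$-coordinates.

**(R3)** If $\ell\ge10k$, then $e^c_\ell\in V_k$ only for $c=\pm c_k$.

**(R4)** Let $g_\rho$ be the substitution $(\xi_{c_k},\eta_{c_k})\mapsto(\xi_{c_k},\rho\eta_{c_k})$. If $k\ge2$, $\ell\ge10k$, $\rho<0$, and $w,w'\in V_{k-1}$ satisfy $w'-g_\rho w\in A_k$, then $w,w'\in A_{k-1}$.

Regularity is preserved by sign changes, by lowering $L$, and by deleting the last rotation.

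**Lemma 7.** *Almost every point of $\Omega_{p,L}$ is regular.*

*Proof.* Neither $V_{k-1}$ nor $v^{(k-1)}_\ell$ depends on $c_k$. So (R1) and (R2) hold almost everywhere, by Lemma 6 and Fubini's theorem.

For (R3), fix all parameters except $\phi_k(2),\dots,\phi_k(\ell-1)$. If (R3) fails, then by (F2) there are $\tau\ne0$ and $x\in V_{k-1}$ whose $c_k$-coordinates satisfy

$$\phi_k(m)\,x(m)=\binom{2\ell}{\ell+m}\tau^{\ell-m},\qquad2\le m<\ell .$$

The free coefficients are thus determined by $(\tau,x)$, which ranges over a set of real dimension at most $4k$. Since $4k<2(\ell-2)$, failure occurs only on a null set.

For (R4), fix all parameters except $\phi_{k-1}(2),\dots,\phi_{k-1}(\ell-1)$. We may assume that $c_k\ne\pm c_{k-1}$ and that (R2) holds with index $k-1$. If (R4) fails, there are $\rho<0$ and $x,x'\in V_{k-2}$, not both zero, with

$$g_\rho\Phi_{k-1}x-\Phi_{k-1}x'=a\quad\text{for some }a\in A_{k-1}+g_\rho A_{k-1}+A_k. \tag{5}$$

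The variables $(\rho,x,x',a)$ range over a set of real dimension at most $1+4(2k-3)+12=8k+1$. When they are fixed, (5) is a real affine equation in the free coefficients. It suffices to show that its rank is at least $8k+2$.

Use $c_{k-1}$-coordinates, and put $t_m=x(m)g_\rho e_m-x'(m)e_m$. The range of the linear part of (5) contains $t_m+t_{-m}$ and $i(t_m-t_{-m})$ for $2\le m<\ell$. Its real rank is therefore at least the complex rank of $t_2,\dots,t_{\ell-1}$.

If $x=0$, the $t_m$ with $x'(m)\ne0$ are independent. If $x\ne0$, the $t_m$ with $x(m)\ne0$ are independent. To see this, write a relation among them as

$$g_\rho\sum_{2\le m<\ell}a_mx(m)e_m=\sum_{2\le m<\ell}a_mx'(m)e_m .$$

With $\xi=\xi_{c_{k-1}}$, the left side is divisible by $(g_\rho\xi)^{\ell+2}$ and the right side by $\xi^{\ell+2}$. By (F2), $g_\rho\xi$ and $\xi$ are not proportional. Both sides have degree $2\ell$, so both vanish and the relation is trivial.

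By (R2), the rank is in either case at least $(\ell-2)-(2k-4)\ge8k+2$. ∎

**Lemma 8.** *Among regular points, for $p\le\ell\le L$, the coefficients of order $\ell$ are determined by $y$, the axes, the coefficients of lower order, and the moment $\lambda_\ell v_\ell^{(p)}$.*

*Proof.* Division by $\phi_p(m)$ gives the $c_p$-coordinates of $\lambda_\ell v^{(p-1)}_\ell$ for $|m|<\ell$. This vector lies in the known space $V_{p-1}$, and $2\ell-1>2p-2$, so it is determined by (R2). Its coordinate at $m=\ell$ is nonzero by (R1), which gives $\phi_p(\ell)$. Repeating the argument gives every $\phi_k(\ell)$, and finally $\lambda_\ell z_\ell(y)$. ∎

Say that the last rotations of $\omega$ and $\tilde\omega$ *agree to order $j$* if, after a sign change, $\tilde c_p=c_p$ and $\tilde\phi_p(m)=\phi_p(m)$ for $|m|\le j$.

**Lemma 9.** *Let $\omega,\tilde\omega\in\Omega_{p,L}$ be regular, and suppose that $\tilde V_p\subset V_p$ in some degree $\ell$ with $10p\le\ell\le L$. Then $\tilde c_p=\pm c_p$. If $p\ge2$, the last rotations agree to order $\ell-1$.*

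*Proof.* Since $\tilde A_p\subset V_p$, the first claim follows from (R3). Let $p\ge2$, arrange that $\tilde c_p=c_p$, and use $c_p$-coordinates. Put

$$u_t=(\xi_{c_p}+t\eta_{c_p})^{2\ell},\qquad\text{so that}\qquad u_t(m)=\binom{2\ell}{\ell+m}t^{\ell-m},\quad g_\rho u_t=u_{\rho t}.$$

By (F2) and (R1), $A_{p-1}$ is spanned by $u_\tau$ and $u_{-1/\bar\tau}$ with $|\tau|\ne1$. Similarly, $\tilde A_{p-1}$ is spanned by $u_\sigma$ and $u_{\rho\sigma}$ for some $\sigma\neq0$, where $\rho=-|\sigma|^{-2}$.

Put $\psi=\tilde\phi_p/\phi_p$. As $\tilde\Phi_p\tilde A_{p-1}\subset V_p$, there are $w,w'\in V_{p-1}$ with

$$w(m)=\psi(m)u_\sigma(m),\qquad w'(m)=\psi(m)u_{\rho\sigma}(m),\qquad|m|<\ell .$$

Hence $w'-g_\rho w\in A_p$, and (R4) gives $w,w'\in A_{p-1}$. Write $w=a u_\tau+b u_{-1/\bar\tau}$.

Suppose that $ab\ne0$. Comparing $g_\rho w$ with $w'$ for $|m|<\ell$, and using the Vandermonde determinant, we obtain

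$$\{\rho\tau,-\rho/\bar\tau\}=\{\tau,-1/\bar\tau\}.$$

Taking products of moduli gives $\rho=-1$. Then $|\tau|=1$, a contradiction.

So $w$ is a multiple of a single $u_t$. Since $\psi(0)=1$, it follows that $\psi(m)=\zeta^m$ for $|m|<\ell$ and some $\zeta\ne0$. The normalization gives $\psi(1)=\psi(-1)>0$, so $\zeta=1$. ∎

**Lemma 10.** *Let $B_{p,L}$ be the set of pairs of regular, inequivalent points of $\Omega_{p,L}$ with the same value of $M_L$. For $p\geq1$ and $L\ge10p-1$,*

$$\dim B_{p,L}\le D_{p,L}+N_p-L,\qquad N_p=20p^2+19p .$$

*Proof.* Put $h=10p-1$, so that $N_p=D_{p,h}+h$. We build up a pair one order at a time.

Let $\ell>h$, and fix both points up to order $\ell-1$. This fixes $V_p$ and $\tilde V_p$ in degree $\ell$. By Lemma 8, the coefficients of order $\ell$ of both points are determined by their common moment of degree $\ell$. That moment is a real-valued harmonic in $V_p\cap\tilde V_p$, and such harmonics form a real space of dimension at most $\dim_{\mathbb C}(V_p\cap\tilde V_p)$. Therefore

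$$\text{order }\ell\text{ adds at most }2p+1\text{ dimensions, and at most }2p\text{ if }\tilde V_p\not\subset V_p. \tag{6}$$

For comparison, $D_{p,\ell}-D_{p,\ell-1}=2p+1$. We now use induction on $p$.

*The case $p=1$.* We first show that a pair in $B_{1,L}$ has $\tilde c_1\ne\pm c_1$. Let $(r,\beta)$ be the colatitude and longitude of $y$ about $c_1$. Up to known nonzero constants, the $c_1$-coordinates $m=0,1$ of the first two moments are

$$\lambda_1\cos r,\quad\lambda_1\phi_1(1)\sin r\,e^{i\beta},\qquad\lambda_2P_2(\cos r),\quad\lambda_2\phi_1(1)\sin r\cos r\,e^{i\beta}.$$

They are nonzero by (R1), and they determine $P_2(\cos r)/\cos^2r=(3-\cos^{-2}r)/2$. Since $\lambda_1$ and $\phi_1(1)$ are positive, they also determine $\beta$ and the sign of $\cos r$. Thus $c_1$ and the moments determine $y$. By (R1), they then determine all coefficients by division. Two points with the same moments and parallel axes are therefore equivalent.

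By Lemma 9, the smaller bound in (6) applies at every order above $h$. The dimension is consequently at most

$$2D_{p,h}+2p(L-h)=D_{p,L}+N_p-L. \tag{7}$$

*The case $p\ge2$.* Pairs whose last rotations do not agree to order $h$ again satisfy (7), by Lemma 9 and (6).

Divide the remaining pairs according to the largest $j\in\{h,\dots,L\}$ to which the last rotations agree. In degrees at most $j$ we can cancel the invertible operator $\Phi_p=\tilde\Phi_p$. Deleting the last rotations therefore gives two regular points of $\Omega_{p-1,j}$ with the same value of $M_j$.

These two points are inequivalent. Otherwise the original points would be equivalent up to order $j$, and hence up to order $L$ by Lemma 8. So they form a pair in $B_{p-1,j}$. The common last rotation contributes $D_{p,j}-D_{p-1,j}$ further dimensions. By induction, the pairs truncated at order $j$ have dimension at most $D_{p,j}+N_{p-1}-j$.

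By Lemma 9, the smaller bound in (6) applies at the orders $j+2,\dots,L$. The total dimension is thus at most

$$D_{p,L}+N_{p-1}-j-\max(L-j-1,0)\le D_{p,L}+N_{p-1}+1-L .$$

Since $N_{p-1}+1\le N_p$, the induction is complete. ∎

*Proof of Theorem 2.* Write $D=D_{p,L}$. Since $L>N_p$, Lemma 10 gives $\dim B_{p,L}<D$. Let $U$ be the set of regular interior points that belong to no pair in $B_{p,L}$. By Lemma 7, its complement has dimension less than $D$. The restriction of $M_L$ to $U$ has finite fibers.

The set on which the derivative of $M_L$ is not injective has dimension less than $D$. Otherwise it would contain an open subset of $U$ on which the rank is constant and less than $D$. The constant rank theorem would then give infinite fibers.

Let $Z$ be the union of the images under $M_L$ of the irregular points and of the sets $\Omega_{q,L}$ with $q<p$. Then $\dim Z<D$. Finiteness of the fibers gives $\dim\{U\cap M_L^{-1}(Z)\}<D$.

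Conclusions i) and ii) hold outside the union of these three lower-dimensional subsets of $\Omega_{p,L}$. The Zariski closure of the union also has dimension less than $D$. Take $\Delta_{p,L}$ to be a polynomial that vanishes on this closure but not on all of $\Omega_{p,L}$. ∎

### 4.3 Proof of Theorem 3

A *frame* is a pair $P=(\xi,\eta)$ of linearly independent linear forms, not necessarily orthonormal. It defines a basis $e_m=\xi^{\ell+m}\eta^{\ell-m}$, an operator $J_P$ with $J_Pe_m=me_m$, and the bands

$$W_M(P)=\operatorname{span}\{e_m:|m|\le M\}.$$

Two frames are *disjoint* if no form of one is proportional to a form of the other. By (F2), the frames $P_c=(\xi_c,\eta_c)$ of nonparallel axes are disjoint. In the basis of any frame, each of the operators $J_P,E_c,F_c$ is tridiagonal with entries $O(\ell)$.

Let $\|\cdot\|$ be the largest modulus of the coordinates in a fixed frame. Changing the frame, or passing to the invariant norm, changes it by a factor of at most $C^\ell$. Here and below, $C$ denotes constants that do not depend on $\ell$.

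Consider a sequence $u=(u_\ell)$ with $u_\ell\in\mathcal H_\ell$, indexed by an infinite set of degrees. We call it

- *tame* if $\|u_\ell\|\le e^{o(\ell^2)}$;
- *negligible* if $\|u_\ell\|\le e^{-a\ell^2}$ for some $a>0$ and all large $\ell$;
- *localized at $P$* if it is tame and, for every $\delta>0$, its component outside $W_{\delta\ell}(P)$ is negligible.

Factors of size $\ell^{C\ell}$ do not affect these properties. Localization at $P$ is preserved by sums, by scalar factors of size at most $e^{o(\ell^2)}$, and by the tridiagonal operators above. A fixed linear substitution $G$ turns localization at $P$ into localization at $GP$. Finally, if $u$ is tame and $s>0$, then $e^{-sJ_c^2/2}u$ is localized at $P_c$.

**Lemma 11.** *If a finite sum of sequences localized at pairwise disjoint frames is negligible, then every summand is negligible.*

*Proof.* We first show that, for disjoint frames $P,\tilde P$ and an integer $M\le\ell/4$,

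$$\|u\|\le C^\ell\operatorname{dist}\{u,W_M(\tilde P)\}\qquad\text{for }u\in W_M(P). \tag{8}$$

Write $u=(\xi\eta)^{\ell-M}f$, where $f$ has degree $2M<\ell-M$. If $u-r\in W_M(\tilde P)$, then $\tilde\xi^{\ell-M}$ divides $u-r$. Set $\tilde\xi=x$ and $\tilde\eta=1$. The polynomial $\xi\eta$ is nonzero at $x=0$, and $f$ is the Taylor polynomial of degree $2M$ of $r/(\xi\eta)^{\ell-M}$ there. Cauchy's estimates on a small fixed disc bound the coefficients of $f$ by $C^\ell\|r\|$. This proves (8).

Now let $P_1,\dots,P_d$ be pairwise disjoint. We claim that for large $\ell$, $M\le4^{1-d}\ell$ and $u^i\in W_M(P_i)$,

$$\max_i\|u^i\|\le\ell^{C\ell}\Big\|\sum_iu^i\Big\|.$$

This is trivial for $d=1$. For the induction step, put $T=\prod_{|j|\le M}(J_{P_d}-j)$. This operator has norm at most $\ell^{C\ell}$, annihilates $u^d$, and maps $W_M(P_i)$ into $W_{3M+1}(P_i)$. The induction hypothesis therefore bounds $\|Tu^i\|$ for $i<d$.

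The kernel of $T$ is $W_M(P_d)$, and its other eigenvalues are nonzero integers. So (8) gives $\|u^i\|\le C^\ell\|Tu^i\|$ for $i<d$. The bound for $u^d$ follows by subtraction.

To prove the lemma, apply the claim after truncating each sequence to its band with $M=\lfloor4^{1-d}\ell\rfloor$. The truncation errors are negligible. ∎

**Lemma 12.** *In a reduced normal model, $v^{(k)}$ is localized at $P_{c_k}$ and $\log\|v_\ell^{(k)}\|=o(\ell^2)$, for $k=0,\dots,p$.*

*Proof.* The case $k=0$ follows from (F1), and localization for all $k$ follows by induction. It remains to show that $v^{(k)}$ is not negligible along any infinite set of degrees. Suppose it is, and put $u=v^{(k-1)}$, $b=c_{k-1}$ and $c=c_k$. We show that $u$ is then negligible along the same set, contrary to the induction hypothesis.

For $|m|\le\delta\ell$ we have $\phi_k(m)\ge e^{-s_k\delta^2\ell^2/2}$. So for small $\delta>0$, the $c$-coordinates of $u$ with $|m|\le\delta\ell$ are negligible. Let $M=\lfloor\delta\ell/3\rfloor$, and let $u^0=\sum_{|i|\le M}a_ie^b_i$ be the truncation of $u$ to $W_M(P_b)$. Since $u-u^0$ is negligible, the same $c$-coordinates of $u^0$ are negligible. Now

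$$a_ie_i^b=\prod_{|j|\le M,\;j\ne i}\frac{J_b-j}{i-j}\;u^0 .$$

In $c$-coordinates this product has norm at most $\ell^{C\ell}$, and its entries vanish at distance more than $2M$ from the diagonal. Hence the $c$-coordinates $0$ and $1$ of $a_ie^b_i$ are negligible, uniformly in $i$.

By (F3), the equation $J_be_i^b=i\,e_i^b$ is a three-term recurrence for the $c$-coordinates. Its coefficients are $O(\ell)$, and the off-diagonal ones are bounded away from zero because $b\ne\pm c$. Thus every coordinate of $a_ie_i^b$ is at most $(C\ell)^\ell$ times the larger of these two. It follows that $u^0$, and hence $u$, is negligible. ∎

Call $\gamma=(y,c_1,s_1,\dots,c_p,s_p)$ the *chain* of a normal model.

**Lemma 13.** *Suppose that, for two reduced chains, $v^{(p)}_\ell$ and $\tilde v^{(q)}_\ell$ are proportional for infinitely many $\ell$. Then $p=q$, $\tilde c_k=\pm c_k$ for $0\le k\le p$, and $\tilde s_k=s_k$ for $1\le k\le p$.*

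*Proof.* By Lemma 12, the factors of proportionality are $e^{o(\ell^2)}$. So $v^{(p)}$ is localized at both $P_{c_p}$ and $P_{\tilde c_q}$, and it is not negligible. Lemma 11 gives $\tilde c_q=\pm c_p$. This finishes the proof if $p=q=0$.

Otherwise set $s_0=\tilde s_0=\infty$. By symmetry we may assume that $q\ge1$ and $s_p\ge\tilde s_q$. Apply $\tilde\Phi_q^{-1}$ to both vectors. The second becomes $\tilde v^{(q-1)}$.

If $s_p>\tilde s_q$, the first becomes the vector of a reduced chain whose last axis is still $c_p$. For $p=0$ it is simply unchanged. The first paragraph then gives $\tilde c_{q-1}=\pm c_p=\pm\tilde c_q$, which is impossible. Hence $s_p=\tilde s_q$, the last rotations cancel, and induction completes the proof. ∎

**Lemma 14.** *Let a dot denote differentiation along a tangent vector at a reduced chain. If $\dot v^{(p)}_\ell=\kappa_\ell v_\ell^{(p)}$ for all $\ell$ and some scalars $\kappa_\ell$, then the tangent vector is zero.*

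*Proof.* We use induction on $p$. The case $p=0$ follows by taking $\ell=1$.

Write $J_k,E_k,F_k$ for the operators of the axis $c_k$. The motion of $c_k$ is generated by a rotation about a perpendicular axis. By (F3),

$$\dot\Phi_k=K_k\Phi_k-\Phi_kK_k-\tfrac12\dot s_kJ_k^2\Phi_k,\qquad K_k=i(\alpha_kE_k+\bar\alpha_kF_k),$$

where $\alpha_k=0$ if and only if $\dot c_k=0$. Likewise, $\dot v^{(0)}=K_0v^{(0)}$. It follows inductively that $\dot v^{(k)}$ is localized at $P_{c_k}$. Lemma 12 then gives $|\kappa_\ell|\le e^{o(\ell^2)}$.

Put $G_k=e^{s_kJ_k}$. This is the substitution $(\xi_{c_k},\eta_{c_k})\mapsto(e^{s_k/2}\xi_{c_k},e^{-s_k/2}\eta_{c_k})$. Evaluation on the basis vectors gives

$$\Phi_k^{-1}E_k\Phi_k=e^{s_k/2}E_kG_k,\qquad\Phi_k^{-1}F_k\Phi_k=e^{s_k/2}F_kG_k^{-1}. \tag{9}$$

We need two observations.

(a) The frames $G_k^jP_{c_{k-1}}$, $j\in\mathbb Z$, are pairwise disjoint. Indeed, $G_k$ multiplies the two numbers $\tau$ and $-1/\bar\tau$ in (F2) by $e^{-s_k}$, and these numbers lie on opposite rays.

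(b) For $j=1,2$, the sequence $E_k^jG_k^jv^{(k-1)}$ is not negligible. Otherwise the $c_k$-coordinates of $v^{(k-1)}$ with $m\le\ell-j$ would be negligible. The operator $\Phi_k$ makes the remaining ones negligible, so $v^{(k)}$ would be negligible, contrary to Lemma 12.

Put $u=v^{(p-1)}$. Applying $\Phi_p^{-1}$ to the hypothesis gives

$$\Phi_p^{-1}K_p\Phi_pu-K_pu-\tfrac12\dot s_pJ_p^2u+\dot u-\kappa u=0. \tag{10}$$

By (9), the first term splits into parts localized at $G_pP_{c_{p-1}}$ and $G_p^{-1}P_{c_{p-1}}$. All other terms are localized at $P_{c_{p-1}}$. By (a) and Lemma 11, $\alpha_pE_pG_pu$ is negligible. So $\alpha_p=0$ by (b), and (10) becomes

$$\tfrac12\dot s_pJ_p^2u=\dot u-\kappa u .$$

If $p=1$, the right side lies in $W_1(P_y)$. By (F3), $J_1^2u$ has a nonzero $y$-coordinate at $m=2$ when $\ell\ge2$. Hence $\dot s_1=0$.

If $p\ge2$, substitute $u=\Phi_{p-1}v^{(p-2)}$, apply $\Phi_{p-1}^{-1}$, and expand $J_p$ about the axis $c_{p-1}$ by (F3). By (9), every resulting term is localized at one of the frames $G_{p-1}^jP_{c_{p-2}}$, with $|j|\le2$ on the left and $|j|\le1$ on the right. The only term with $j=2$ is a nonzero constant times $\dot s_pE_{p-1}^2G_{p-1}^2v^{(p-2)}$. Lemma 11 with (a) and (b) gives $\dot s_p=0$.

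In both cases $\dot u=\kappa u$, and the induction hypothesis applies. ∎

*Proof of Theorem 3.* The vectors $v_\ell^{(p)}$ never vanish, since each $\Phi_k$ is invertible.

i) By (2), Lemma 13 applies along the degrees with $\lambda_\ell\ne0$. It gives the conclusions about $p$, the axes and the variances, together with $\tilde y=\pm y$. If $\tilde y=-y$, then $\tilde\lambda_1=-\lambda_1<0$, contrary to the normalization. Hence $\tilde y=y$, and (2) gives $\tilde\lambda_\ell=\lambda_\ell$ for all $\ell$.

ii) Let $\Pi_L$ send a chain to the list of lines $(\mathbb Rv_\ell^{(p)})_{\ell\le L}$. The kernels of its derivatives at $\gamma$ decrease with $L$, and by Lemma 14 their intersection is zero. So $\Pi_L$ is an immersion at $\gamma$ for large $L$. A vector in the kernel of the derivative of $M_L$ satisfies $\lambda_\ell\dot v_\ell^{(p)}+\dot\lambda_\ell v_\ell^{(p)}=0$ for $\ell\le L$. As $\lambda_\ell\ne0$, this forces $\dot\gamma=0$ and then $\dot\lambda_\ell=0$.

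Let $S_L$ be the set of chains of length at most $\bar p$ that satisfy (4) and have the same value of $\Pi_L$ as $\gamma$. These sets are compact and decreasing. By Lemma 13, their intersection is the finite set $S$ obtained from $\gamma$ by changing the signs of $y$ and of the axes.

By the immersion property, each point of $S$ has a fixed neighborhood on which $\Pi_L$ is injective for all large $L$. By compactness, $S_L$ eventually lies in the union of these neighborhoods. Hence $S_L=S$ for large $L$. The sign of $y$ and the $\lambda_\ell$ are then determined as in i). ∎

### 4.4 Proof of Theorem 5

Since $Q$ has a density, so does $X$. A nonzero combination of harmonics of positive degree is therefore not almost surely constant, and $\Sigma$ is nonsingular. Also $|\lambda_\ell|<1$ for $\ell\ge1$, so $\omega$ is an interior point under (B) as well as under (A).

Almost surely, $\hat M\to M_L(\omega)$ and $\hat\Sigma\to\Sigma$. By Theorem 2 or 3, the compact set $M_L(\Omega_q)$ does not contain $M_L(\omega)$ when $q<p$. Hence $\liminf T_q/n>0$ for these $q$. The law of the iterated logarithm gives $T_p=O(\log\log n)$ almost surely. Thus $\hat p=p$ eventually, and $M_L(\hat\omega)\to M_L(\omega)$. Compactness and identifiability give i).

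Since $\Gamma$ is injective and $M_L(\hat\omega)-M_L(\omega)=O_P(n^{-1/2})$, we have $\varphi(\hat\omega)-\varphi(\omega)=O_P(n^{-1/2})$. Expanding the first-order condition for (3) gives

$$\sqrt n\{\varphi(\hat\omega)-\varphi(\omega)\}=(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\Gamma^\top\Sigma^{-1}\sqrt n\{\hat M-M_L(\omega)\}+o_P(1). \tag{11}$$

The central limit theorem and the continuity of the Jacobian give ii).

Finally, by (11), $\sqrt n\,\Sigma^{-1/2}\{\hat M-M_L(\hat\omega)\}$ converges in distribution to the projection of a standard normal vector onto the orthogonal complement of the range of $\Sigma^{-1/2}\Gamma$. That complement has dimension $L(L+2)-\dim\Omega_p$, which gives iii). ∎

## References

Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 345–356.

Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. S. (2023). Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 236–319.

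Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Capitao-Miniconi, J. and Gassiat, É. (2023). Deconvolution of spherical data corrupted with unknown noise. *Electron. J. Stat.* 17. arXiv:2203.00654.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

Haddou, M., Rivest, L.-P. and Pierrynowski, M. (2010). A nonlinear mixed effects directional model for the estimation of the rotation axes of the human ankle. *Ann. Appl. Stat.* 4. arXiv:1101.1203.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

Jung, S. (2016). Inference on subspheres model for directional data. arXiv:1606.03998.

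Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kim, B., Huckemann, S., Schulz, J. and Jung, S. (2019). Small-sphere distributions for directional data with application to medical imaging. *Scand. J. Stat.* 46. arXiv:1705.10013.

Mardia, K. V. and Gadsden, R. J. (1977). A small circle of best fit for spherical data and areas of vulcanism. *Applied Statistics* 26, 238–245.

Rivest, L.-P., Baillargeon, S. and Pierrynowski, M. (2008). A directional model for the estimation of the rotation axes of the ankle joint. *J. Amer. Statist. Assoc.* 103, 1060–1069.

*RSS: Rotation Source Separation* (2026). Preprint, arXiv:2612.16485.

Schulz, J., Jung, S., Huckemann, S., Pierrynowski, M., Marron, J. S. and Pizer, S. M. (2015). Analysis of rotational deformations from directional data. *J. Comput. Graph. Statist.* 24, 539–560.
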